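# DRIFT: Rank, Receivers, and the Downlink Energy of High-Dimensional Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of wireless distributed optimization usually let the server broadcast the model for free. We determine what this broadcast costs for smooth convex objectives in high dimension. Suppose $k\le e^d$ clients hold convex $L$-smooth losses on $\mathbb R^d$, whose Hessians have average effective rank at most $q$, and hear the server through independent Gaussian noise. Let $\kappa=LD^2/\varepsilon$, where $D$ bounds the norm of a minimizer. We introduce DRIFT: **D**igitally **R**efreshed **I**ncrements **F**or **T**raining. It reaches accuracy $\varepsilon$ in polynomially many rounds, and up to logarithms its downlink energy is

$$\Psi=\min\Big\{q\kappa,\ \sqrt{d\kappa\min\{q,d/k\}}+(d^2q\kappa)^{1/3}\Big\}.$$

We prove a matching lower bound against all codes, even with a perfect uplink. It holds when clients take no local steps, $\kappa$ exceeds a constant, $q\kappa$ is at least logarithmic, and $d$ is polynomially large in $\kappa$, $\log k$ and the number of rounds. Three of the four regimes of $\Psi$ remain optimal under arbitrary local steps, if $2\le k\le c\kappa$ and $q\kappa$ is also polynomially large. In high dimension, the savings from low rank and from many receivers therefore do not multiply. We also show that there the second saving is unavailable to digital broadcast.

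## 1 Introduction

Distributed training alternates between two transmissions: gradients travel to the server, and the model travels back. On the uplink, wireless systems have two well-understood ways to save energy: (i) exploiting low-rank structure, as in LASER (Makkuva et al., 2024), and (ii) letting many signals add over the air.

The downlink is less understood. Makkuva et al. give it infinite power and leave downlink noise as future work. The standard remedy is to quantize each update and protect it with an error-correcting code. Each model then costs energy of order $d$, so an accelerated method spends about $d\sqrt\kappa$, however many clients listen. Yet Amiri et al. (2020) observed that uncoded broadcast can work better. This raises the question:

*How much energy must the server spend, and how much can low rank and many receivers save?*

We make the following contributions for smooth convex objectives.

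- We give a scheme, DRIFT, with energy $\tilde{\mathcal O}(\Psi)$ (Theorem 1). It needs no similarity between clients. Its analysis rests on an inequality that limits how much an optimizer can overfit noise that stays in the clients' models (Lemma 2).
- We prove matching lower bounds in high dimension (Theorem 2). They allow nonlinear codes, full feedback and unlimited bandwidth. One of them also allows arbitrary local steps.
- We show that in high dimension, a scheme whose clients all decode the same messages gains nothing from having many clients. At full rank, DRIFT beats every such scheme by a factor $\min\{\sqrt k,\kappa^{1/6}\}$, up to logarithms.

**Table 1.** Optimal downlink energy without local steps, up to logarithms, under the conditions of Corollary 1. Here $k_\star=(d^2\kappa/q^2)^{1/3}$.

| Regime | Energy |
|---|---|
| $q\kappa\le d$ | $q\kappa$ |
| $q\kappa\ge d,\ \ k\le d/q$ | $\sqrt{dq\kappa}$ |
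| $q\kappa\ge d,\ \ d/q\le k\le k_\star$ | $d\sqrt{\kappa/k}$ |
| $q\kappa\ge d,\ \ k\ge k_\star$ | $(d^2q\kappa)^{1/3}$ |

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The letters $c,C$ denote positive universal constants, and $Z$ is a standard Gaussian vector.

## 2 Background

**Distributed optimization.** We minimize $f=\frac1k\sum_{i=1}^kf_i$ over $\mathbb R^d$. Client $i$ has a stochastic gradient oracle for $f_i$. The $f_i$ may differ.

**Communication model.** In round $t\le T$ the server broadcasts a vector $X_t$ of any finite length. Client $i$ receives

$$Y_{i,t}=X_t+Z_{i,t},\qquad\text{subject to}\qquad \sum_{t\le T}\|X_t\|^2\le E.$$

The $Z_{i,t}$ are independent standard Gaussians, and $E$ is the *downlink energy*. Each client then queries its oracle once. Public randomness is free.

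We do not charge for the uplink. The server may learn everything the clients have seen, although DRIFT uses only their average gradient. A protocol *succeeds* if, on every admissible instance, the server's output satisfies $f(\theta_{\rm out})-f_\star\le\varepsilon$ with probability at least $3/4$.

**Classes of protocols.** In a *data-parallel* protocol, a client's query is a function of its received signals and the public randomness. In a protocol *with local steps*, it may also depend on that client's earlier oracle answers. Silent rounds cost nothing, so any number of the $T$ rounds can be local steps.

A protocol is *digital* if each client uses its received signals only through a decoder, and on every instance all $k$ decoders agree in all rounds with probability at least $3/4$.

**Smoothing.** Write $f^\nu(x)=\mathbb Ef(x+\sqrt\nu Z)$.

## 3 DRIFT: uncoded increments with digital refreshes

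If the server sends model increments uncoded, noise accumulates and client $i$ holds $x+\xi_i$ instead of $x$. This is cheap, because earlier increments are never resent. The difficulty is that later iterates depend on $\xi_i$, so the optimizer can overfit the noise.

Consider $f_i(x)=\frac L2\|x\|^2$ and $\xi_i\sim\mathcal N(0,\tau I)$. The noise raises the average loss by $Ld\tau/2$. This increase is predictable, since it is just Gaussian smoothing. Adapting $x$ to the noise recovers only $Ld\tau/(2k)$. Lemma 2 shows that for all convex $L$-smooth losses, however different, the recoverable part is at most $Lq_k\tau/2$, where

$$q_k=\min\{q,d/k\}.$$

DRIFT takes $N$ accelerated proximal steps on a smoothed objective and solves each one with uncoded increments. Up to logarithms, it spends $dN$ on digital refreshes, $q_k\kappa/N$ to control overfitting, and $q\kappa/N^2$ to keep the noise below the smoothing level. Optimizing $N$ gives the second expression in $\Psi$.

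### 3.1 Algorithm

The constants $L,D,q,\sigma$ are those of Section 3.2. If $q\kappa<d$, let $N=1$. Otherwise let $N=\lceil\sqrt{q_k\kappa/d}+(q\kappa/d)^{1/3}\rceil$. Put

$$\lambda=\frac{\varepsilon N^2}{480D^2},\quad \Lambda=L\Big(q_k+\frac q\kappa\Big),\quad \alpha_j=\frac2{j+1},\quad \ell=\sum_{j\le N}\alpha_j,\quad \nu_j=\frac{\lambda D^2\alpha_j^2}{Lq\ell}.$$

Let $J=\lceil\log_2(252N^4L/\lambda)\rceil$ and $\eta^2=D^2/(\kappa\ell N^22^J)$. Let $[x]$ be a point of the grid $(\eta/\sqrt d)\mathbb Z^d$ nearest to $x$.

**Uncoded tracking.** The subroutine starts from a point $x_0$ known to all clients. It has a smoothing level $\nu$ and a noise allowance $\tau\le\nu/2$. Define

$$V=\frac{\sigma^2+\nu L^2q}k,\quad T_0=\Big\lceil\frac{16(L+\lambda)}\lambda+\frac{32V}{\lambda\Lambda\tau}\Big\rceil,\quad \gamma=\frac8{\lambda T_0},$$

$$h=\sum_{t\le T_0}\frac1t,\qquad\beta_t=\frac\tau{th},\qquad\tau_t=\beta_1+\dots+\beta_t.$$

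> **Algorithm 1: Track**$(x_0,y,\nu,\tau)$
>
> Set $w_0=u_0=x_0$. Each client sets its replica to $x_0$. For $t=1,\dots,T_0$:
> 1. The server sets $u_t=((t-1)x_{t-1}+w_{t-1})/t$ and broadcasts $(u_t-u_{t-1})/\sqrt{\beta_t}$.
> 2. Client $i$ adds $\sqrt{\beta_t}\,Y_{i,t}$ to its replica. It queries its oracle at the replica plus fresh $\mathcal N(0,(\nu-\tau_t)I)$ noise.
> 3. The server adds $\lambda(u_t-y)$ to the average answer, obtaining $g_t$.
> 4. The server sets $w_t=w_{t-1}-\gamma g_t$ and $x_t=((t-1)x_{t-1}+w_t)/t$.
>
> Return $x_{T_0}$.

**Refreshing and acceleration.** Each call brings the server closer to a proximal point. A digital refresh then erases the accumulated noise.

> **Algorithm 2: DRIFT**
>
> If $q\kappa<d$, start from $\theta=0$, repeat $\theta\leftarrow\frac12\big(\theta+\mathrm{Track}(0,0,\nu_1,\nu_1/2)\big)$ a total of $J$ times, and return $\theta$.
>
> Otherwise set $\theta_0=z_0=0$. For $j=1,\dots,N$:
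> 1. Set $y_j=(1-\alpha_j)\theta_{j-1}+\alpha_jz_{j-1}$ and $x=[y_j]$.
> 2. For $l=1,\dots,J$, broadcast $x$ with an error-correcting code and set $x\leftarrow[\mathrm{Track}(x,y_j,\nu_j,2^{-l}\nu_j)]$.
> 3. Set $\theta_j=x$ and $z_j=z_{j-1}+(\theta_j-y_j)/\alpha_j$.
>
> Return $\theta_N$.

### 3.2 Theoretical results

**Assumption 1.** Each $f_i$ is convex and $L$-smooth. The function $f$ has a minimizer $\theta_\star$ with $\|\theta_\star\|\le D$, and $\kappa=LD^2/\varepsilon\ge2$.

**Assumption 2 (Effective rank).** Almost everywhere $\operatorname{tr}\nabla^2f_i\le Lq_i$, where $\frac1k\sum_iq_i\le q$ and $1\le q\le d$.

**Assumption 3.** Given the queries, the oracle answers are independent and unbiased, each with variance at most $\sigma^2$.

Assumption 2 always holds with $q=d$. Section 4 derives it from low-rank gradients. Let $\chi=\kappa+\sigma^2D^2/\varepsilon^2$.

**Theorem 1 (Energy of DRIFT).** *Under Assumptions 1–3 and for $k\le e^d$, DRIFT is a data-parallel protocol that succeeds with at most $\chi^C$ rounds and energy at most $C\Psi\log^4\chi$.*

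**Theorem 2 (Lower bounds).** *Let $\kappa\ge C$ and $d_0=\min\{d,q\kappa\}$. Consider a $T$-round protocol that succeeds under Assumptions 1–2, with oracles that return exact values and gradients.*

*(i) Suppose $k\le c\kappa$ and $d_0\ge(\kappa T)^C$. Local steps are allowed if $k\ge2$. Then*
$$E\ge c\min\{q\kappa,\sqrt{dq_k\kappa}\}.$$

*(ii) Suppose the protocol is data-parallel and $d_0\ge C(1+q\kappa/d)^{4/3}\log(kT\kappa)$. Then, even if all $f_i$ are equal,*
$$E\ge c\min\{q\kappa,(d^2q\kappa)^{1/3}\}.$$

*(iii) Suppose the protocol is digital, $k\ge2$ and $d_0\ge(\kappa kT)^C$. Local steps are allowed. Then*
$$E\ge c\min\{q\kappa,\sqrt{dq\kappa}\}.$$

**Corollary 1.** *Let $T$ be at least the round count of Theorem 1. Suppose $\kappa\ge C$, $d\ge(\kappa T)^C\log(2k)$ and $q\kappa\ge C\log(kT\kappa)$. Then the least energy of a successful $T$-round data-parallel protocol lies between $c\Psi$ and $C\Psi\log^4\chi$.*

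*Proof.* The upper bound is Theorem 1. If $q\kappa\le d$, then $\Psi=q\kappa$ and (ii) applies. If $q\kappa>d$ and $k\le c\kappa$, combine (i) and (ii). In the remaining case $\sqrt{dq_k\kappa}\le Cd\le C(d^2q\kappa)^{1/3}$, so (ii) suffices. ∎

*Proof sketch of the theorems.* Within Track, the objective seen through the drifting replicas is a martingale. The noiseless convergence argument therefore applies to it, and Lemma 2 turns this into progress toward the true proximal point.

For (i) and (iii), two clients hold independent random rotations, and a solution must be nearly invariant under the map they form together. The explored part of this map is nearly triangular. The energy bounds the Frobenius norms of its diagonal blocks, which rules out nearly invariant vectors. For (ii), a chain of hidden directions is surrounded by a wall that makes inaccurate queries uninformative. The appendix gives full proofs.

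## 4 Consequences

**Low-rank gradients.** Let $\theta\in\mathbb R^{m\times n}$ with $r\le m\le n$. Suppose each $f_i$ is an average of convex $L$-smooth losses whose gradients have rank at most $r$. For one such loss, the gradient difference $\Delta$ between $\theta$ and $\theta+W$ has rank at most $2r$. Co-coercivity gives $\|\Delta\|_*^2\le2r\|\Delta\|^2\le2rL\langle\Delta,W\rangle$, and hence

$$\|\Delta\|_*\le2rL\|W\|_{\rm op}.\tag{1}$$

This inequality survives averaging. Since $\mathbb E\|Z\|_{\rm op}^2\le5n$ for a Gaussian matrix, it gives Assumption 2 with $q=\min\{d,10rn\}$. The averaged gradient itself may have full rank.

**Rank versus receivers.** In the two middle rows of Table 1, the saving over $d\sqrt\kappa$ is $\sqrt{\max\{k,d/q\}}$. Additional listeners help in the worst case only once their number exceeds $d/q$, which is about $m/r$ above.

**The single-worker uplink.** For $k=1$, exchange the roles of sender and receiver. The sender is now a worker with unlimited memory that evaluates gradients at the server's model and produces the final output. This is the channel setting of LASER's convergence theorem. With $q=rn$, our hard instances for $k=1$ satisfy (1) when their coordinates fill the first rows of the matrix. Under the conditions of Corollary 1, the optimal uplink energy for the class (1) is therefore $\tilde\Theta(\min\{rn\kappa,\ n\sqrt{rm\kappa}\})$.

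**Related work.** **(i) Noisy links.** Jha et al. (2021) and Jha (2023) give fundamental limits for the uplink with encoders that process one gradient at a time. Amiri et al. (2020), Zhao and Liu (2026), Hu et al. (2026) and Qin et al. (2026) analyze particular downlink schemes. These include client-side filtering and differential coding on several time scales.

**(ii) Noiseless compression.** The Hessian trace governs the communication bounds of Yue et al. (2023), so the scale $q\kappa$ has a precedent there. For nonconvex problems, Gruntkowska et al. (2024) obtain downlink gains from many workers under a similarity assumption. Tyurin (2025) limits such gains for zero-respecting methods with random sparsification. Arjevani and Shamir (2015) bound rounds under a span restriction. Theorem 2(i) uses their idea of a chain that alternates between two parties, but bounds energy and has no span restriction.

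**(iii) Techniques.** Our outer loop is Güler's (1992) accelerated proximal method. The inner iteration follows Lan (2012), and decreasing Gaussian smoothing follows Duchi et al. (2012). The exponent $1/3$ comes from the geometry of ball acceleration (Carmon et al., 2020, 2023). Wall functions are due to Bubeck et al. (2019). Lemma 2 uses heat-flow interpolation in the spirit of Bennett et al. (2008).

## 5 Conclusion

For high-dimensional smooth convex objectives, $\Psi$ describes the downlink energy of data-parallel optimization as a joint function of accuracy, effective rank and number of clients.

Several questions remain open. We have not optimized the number of rounds or the uplink energy. The cube-root lower bound excludes local steps. For $k\ge2$, the lower bound $\sqrt{dq_k\kappa}$ uses clients with different losses, so identical clients may allow further savings at intermediate $k$.

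---

# Appendix

**Organization.** Appendix A collects standard tools. Appendix B states the technical lemmas. Appendix C proves the theorems from them, and Appendix D proves the lemmas.

## A Toolbox

**Smoothing.** For $\nu>0$, the function $f_i^\nu$ is infinitely differentiable, convex and $L$-smooth, with Hessian trace at most $Lq_i$. The heat equation gives

$$f\le f^\nu\le f^{\nu'}\le f+Lq\nu'/2\qquad(\nu\le\nu').\tag{2}$$

The Gaussian Poincaré inequality bounds the variance of $\nabla f_i(x+\sqrt\nu Z)$ by $\nu\,\mathbb E\|\nabla^2f_i\|^2\le\nu L^2q_i$.

**Spheres.** Let $v$ be uniform on the unit sphere of an $m$-dimensional subspace. For a fixed vector $x$ and a fixed orthogonal projection $\Pi$,

$$\mathbb P(|\langle v,x\rangle|>\delta\|x\|)\le2e^{-m\delta^2/2},\qquad \mathbb Ee^{m\|\Pi v\|^2/4}\le2^{\operatorname{rank}(\Pi)/2}.\tag{3}$$

For the second bound, write $v=Z/\|Z\|$ with $Z$ Gaussian on the subspace. Then apply Jensen's inequality to $\mathbb E[\|\Pi Z\|^2\mid v]=m\|\Pi v\|^2$.

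**Triangular matrices.** The power bound behind the next lemma is classical (see Gil', 2003).

**Lemma 1.** *Let $H\ge1$ be an integer. Let $A$ be strictly triangular, with $\|A\|^2\le H$ and $\|A\|_{\rm op}\le1+1/(6H)$. Then $\|x\|\le40H\|(I-A)x\|$ for all $x$.*

## B Technical lemmas

### B.1 Persistent noise

Fix $y$ and $\nu$. Let $\Phi(x)=f^\nu(x)+\frac\lambda2\|x-y\|^2$, with minimizer $p$.

**Lemma 2 (Overfitting inequality).** *Let $\xi_1,\dots,\xi_k$ be independent $\mathcal N(0,\tau I)$ vectors with $\tau<\nu$. For every $\lambda>0$,*

$$\mathbb E\min_x\Big\{\frac1k\sum_if_i^{\nu-\tau}(x+\xi_i)+\frac\lambda2\|x-y\|^2\Big\}\ \ge\ \Phi(p)-\frac{Lq_k\tau}2.$$

In Track, the replica of client $i$ is $u_t+\xi_{i,t}$, where $\xi_{i,t}=\sum_{t'\le t}\sqrt{\beta_{t'}}Z_{i,t'}$. Define

$$\Phi_t(x)=\frac1k\sum_if_i^{\nu-\tau_t}(x+\xi_{i,t})+\frac\lambda2\|x-y\|^2.$$

**Lemma 3 (One call).** *Let $\rho=\|x_0-p\|$. Track has expected energy at most $16h^2(\rho^2/\tau+12\Lambda/\lambda)$, and*

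$$\mathbb E\Phi_{T_0}(x_{T_0})\le\Phi(p)+\frac{\lambda\rho^2}{16}+\frac{\Lambda\tau}4,\qquad\mathbb E\|x_{T_0}-p\|^2\le\frac{\rho^2}4+\frac{5\Lambda\tau}\lambda.$$

### B.2 Hard instances

**Lemma 4 (Two rotations).** *Let $R\ge C$ and $Q\ge1$ be integers, and let $d'\ge(RQ)^C$ be even. There are random convex, nonnegative, $1$-smooth functions $F_1,F_2$ on $\mathbb R^{d'}$ with the following properties.*

*(a) With probability at least $0.99$ they have a common zero in the unit ball.*

*(b) Suppose two parties make at most $Q$ queries in total. Party $a$ queries $F_a$ using its own earlier answers, public randomness, and both parties' received signals. If $E\le cd'R$, the server's output satisfies $F_1+F_2\le1/(128R^2)$ with probability at most $0.1$.*

**Lemma 5 (Walled chain).** *Let $R\ge3$ be an integer and $d'\ge CR^4\log(kTR)$. There is a random convex $1$-smooth $F$ on $\mathbb R^{d'}$, minimized in the unit ball, with the following property. If all clients hold $F$, every $T$-round data-parallel protocol with $E\le(R-2)d'/200$ has error at least $1/(100R^3)$ with probability at least $0.9$.*

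## C Proofs of the theorems

### C.1 Proof of Theorem 1

Since $N\le3\sqrt\kappa$, we have $L/(480\kappa)\le\lambda\le L$ and $J,\ell\le C\log\kappa$. Also $Lq/\kappa\le\Lambda\le2Lq$. It follows that every call has $T_0\le\chi^C$, $h\le C\log\chi$, and

$$\eta^2\le\Lambda\tau/\lambda,\qquad\Lambda\nu_j/\lambda\le2D^2.\tag{4}$$

This gives the round count. We first analyze an ideal run, in which all refreshes are decoded correctly and the energy is not capped.

**Case $q\kappa<d$.** Here $Lq\nu_1=\lambda D^2$, so $\Phi(p)\le\Phi(\theta_\star)\le f_\star+\lambda D^2$ and $\|p\|^2\le2D^2$. By Lemma 3, each call has expected energy at most $Ch^2q\kappa$. By Lemma 3 and Jensen's inequality, its output $x$ and final drifts $\xi_i$ satisfy

$$\mathbb E\,\frac1k\sum_if_i(x+\xi_i)\le f_\star+\tfrac32\lambda D^2.$$

Convexity gives $f_i(\frac{\theta+x}2)\le\frac12f_i(x+\xi_i)+\frac12f_i(\theta-\xi_i)$. The current $\theta$ is independent of the new drifts. By (2), one repetition therefore maps an expected gap $G$ to at most $G/2+\lambda D^2$. The initial gap is at most $LD^2/2$, so the final expected gap is at most $3\lambda D^2\le\varepsilon/20$. The expected energy is at most $Cq\kappa\log^3\chi$.

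**Case $q\kappa\ge d$: one proximal step.** Condition on the history before step $j$. Let $\Phi$ and $p$ correspond to $(y_j,\nu_j)$, and put $\Delta_j=\|y_j-p\|$. Let $a_l$ be the expected squared distance from $x$ to $p$ after $l-1$ calls, divided by $2^{-l}\nu_j$.

By (4), $a_1\le4\Delta_j^2/\nu_j+2\Lambda/\lambda$. Lemma 3 and $(a+b)^2\le\frac32a^2+3b^2$ give $a_{l+1}\le\frac34a_l+21\Lambda/\lambda$. Hence $a_l\le4\Delta_j^2/\nu_j+84\Lambda/\lambda$ for all $l$. With $e_j=\|\theta_j-p\|$, we obtain

$$\mathbb Ee_j^2\le2^{-J}(2\Delta_j^2+84D^2),\qquad\mathbb E[\text{uncoded energy}]\le C\log^3\chi\,\Big(\frac{\Delta_j^2}{\nu_j}+\frac\Lambda\lambda\Big).\tag{5}$$

**The outer loop.** Let $G_j=f^{\nu_j}(\theta_j)-f_\star\ge0$ and $\bar x=(1-\alpha_j)\theta_{j-1}+\alpha_j\theta_\star$. Smoothness, strong convexity and Young's inequality give

$$\Phi(\theta_j)\le\Phi(p)+Le_j^2,\qquad\Phi(p)+\tfrac\lambda2\|\bar x-p\|^2\le\Phi(\bar x),$$

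$$\|\theta_j-y_j\|^2\ge\tfrac12\Delta_j^2-e_j^2,\qquad\|\bar x-\theta_j\|^2\le(1+\tfrac1N)\|\bar x-p\|^2+(N+1)e_j^2.$$

Since $\Phi(p)\ge f_\star$, these combine to

$$G_j+\tfrac\lambda4\Delta_j^2+\tfrac\lambda2\|\bar x-\theta_j\|^2\le(1+\tfrac1N)(\Phi(\bar x)-f_\star)+3NLe_j^2.\tag{6}$$

We have $\bar x-\theta_j=\alpha_j(\theta_\star-z_j)$ and $\bar x-y_j=\alpha_j(\theta_\star-z_{j-1})$. By convexity and (2),

$$f^{\nu_j}(\bar x)-f_\star\le(1-\alpha_j)G_{j-1}+\alpha_jLq\nu_j/2,$$

where the first term is absent for $j=1$.

Define $P_j=G_j/\alpha_j^2+\frac\lambda2\|z_j-\theta_\star\|^2$ and $P_0=\frac\lambda2\|\theta_\star\|^2$. Divide (6) by $\alpha_j^2$. Then use $(1-\alpha_j)/\alpha_j^2\le1/\alpha_{j-1}^2$, (5), the choice of $J$, and $\alpha_j\ge1/N$ to get

$$\mathbb EP_j+\frac{\lambda\,\mathbb E\Delta_j^2}{8\alpha_j^2}\le\Big(1+\frac1N\Big)\Big(\mathbb EP_{j-1}+\frac{\lambda D^2\alpha_j}{2\ell}\Big)+\frac{\lambda D^2}N.$$

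Unrolling yields

$$\mathbb EP_j\le6\lambda D^2,\qquad\sum_j\mathbb E\Delta_j^2/\alpha_j^2\le48D^2.\tag{7}$$

Thus $\mathbb Ef(\theta_N)-f_\star\le24\lambda D^2/N^2=\varepsilon/20$. By (5) and (7), the expected uncoded energy is at most

$$C\log^3\chi\,\Big(\frac{\ell q\kappa}{N^2}+\frac{q_k\kappa+q}N\Big)\le CdN\log^4\chi\le C\Psi\log^4\chi.$$

**Refreshes.** The points $y_j$ are convex combinations of $z_0,\dots,z_{j-1}$. By (7) and the bound on $a_l$, each of the $NJ$ refreshed points has second moment at most $CD^2$. With probability at least $19/20$, all of them lie in a ball of radius $C\sqrt{NJ}D$, which contains $\kappa^{\mathcal O(d)}$ grid points.

Encode these grid points by a binary code with length $\Theta(d\log\kappa)$ and linear minimum distance, and send it at a large constant amplitude. Since $k\le e^d$, all clients decode all refreshes with probability at least $19/20$. The total cost is $\mathcal O(dNJ\log\kappa)$.

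**Conclusion.** In both cases, stop before the uncoded energy exceeds $20$ times the bound on its mean. Failure then requires an inaccurate ideal run, an exceeded budget, a point outside the ball, or a decoding error. These have total probability at most $4/20$. ∎

### C.2 Proof of Theorem 2

Let $d'$ be the largest even integer at most $\min\{d,c_0q\kappa\}$, for a small constant $c_0$. We place the hard functions on the first $d'$ coordinates and rescale them to $L_1D^2F(\theta/D)$. The rescaled functions are $L_1$-smooth, with Hessian trace at most $L_1d'$.

**(i)** For $k\ge2$, give the rescaled $F_1,F_2$ to clients 1 and 2, and give the zero function to the others. The choice $L_1=L\min\{1,kq/(2d')\}$ satisfies Assumption 2. Take

$$R=\Big\lfloor\sqrt{L_1D^2/(128k\varepsilon)}\Big\rfloor\asymp\sqrt{\kappa\min\{1/k,\ q/d'\}}.$$

Since $k\le c\kappa$ and $c_0$ is small, $R\ge C$. Treat the other clients' channel noise as public randomness. A successful protocol reaches the accuracy in Lemma 4(b) with probability at least $0.99\cdot\frac34$, using $Q=2T$ queries. Hence $E\ge cd'R$. This is of order at least $\sqrt{dq_k\kappa}$ if $d\le c_0q\kappa$, and at least $q\kappa$ otherwise.

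For $k=1$, give the client the rescaled $(F_1+F_2)/2$ with $L_1=L\min\{1,q/d'\}$. Without local steps, both parties can compute its queries from the received signal, and the same argument applies.

**(ii)** Give every client the rescaled $F$ of Lemma 5, with $L_1=L\min\{1,q/d'\}$. Take $R=\lfloor(L_1D^2/(200\varepsilon))^{1/3}\rfloor\ge3$. Then $R\le C(1+q\kappa/d)^{1/3}$, so the lemma applies and

$$E\ge cd'R\ge c\min\{q\kappa,(d^2q\kappa)^{1/3}\}.$$

**(iii)** Give the rescaled $F_1$ to the odd clients and $F_2$ to the even ones, with $L_1=L\min\{1,q/d'\}$. Each function has weight at least $1/3$ in $f$. Let the two parties simulate the two groups, feeding every client the decoder output of client 1.

The simulation agrees with the protocol whenever all decoders agree. It is therefore accurate with probability at least $1/2$ on every admissible instance. Apply Lemma 4 with $Q=kT$ and $R=\lfloor\sqrt{L_1D^2/(384\varepsilon)}\rfloor$. ∎

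## D Proofs of the technical lemmas

### D.1 Proof of Lemma 1

Assume $A$ is lower triangular, with row norms $r_i$. For a unit vector $x$, let $\varphi_n(i)=\sum_{l\le i}(A^nx)_l^2$. Cauchy–Schwarz gives $\varphi_{n+1}(i)\le\sum_{l\le i}r_l^2\varphi_n(l-1)$. Therefore

$$\|A^nx\|^2\le\sum_{l_1<\dots<l_n}r_{l_1}^2\cdots r_{l_n}^2\le H^n/n!.$$

For $n=6H$ this is at most $1/4$, and $\|A^j\|_{\rm op}\le e$ for $j<n$. The identity $x=A^nx+\sum_{j<n}A^j(I-A)x$ now gives $\|x\|\le12eH\|(I-A)x\|$. ∎

### D.2 Proof of Lemma 2

For $0\le t\le\tau$, define

$$\mathcal U(t,\xi)=\min_x\Big\{\frac1k\sum_if_i^{\nu-t}(x+\xi_i)+\frac\lambda2\|x-y\|^2\Big\}.$$

Let $\hat x$ be the minimizer, $H_i=\nabla^2f_i^{\nu-t}(\hat x+\xi_i)$, and $K=\sum_iH_i+k\lambda I$. By the implicit function theorem, $\hat x$ is smooth and $\partial\hat x/\partial\xi_i=-K^{-1}H_i$. The envelope theorem and the heat equation give

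$$\partial_t\mathcal U=-\frac1{2k}\sum_i\operatorname{tr}H_i,\qquad\nabla^2_{\xi_i}\mathcal U=\frac1k(H_i-H_iK^{-1}H_i).$$

The leading traces cancel:

$$\Big(\partial_t+\frac12\sum_i\operatorname{tr}\nabla^2_{\xi_i}\Big)\mathcal U=-\frac1{2k}\sum_i\operatorname{tr}(H_iK^{-1}H_i).$$

We bound the last sum in two ways. Since $H_i\preceq K$, it is at most $\sum_i\operatorname{tr}H_i\le kLq$. Since $H_i^2\preceq LH_i$, it is at most $L\operatorname{tr}(K^{-1}\sum_iH_i)\le Ld$. The right side is therefore at least $-Lq_k/2$.

Apply Itô's formula along $k$ independent Brownian motions. The gradient of $\mathcal U$ grows at most linearly, so the stochastic integral has mean zero. Since $\mathcal U(0,0)=\Phi(p)$, the claim follows. ∎

### D.3 Proof of Lemma 3

For fixed $x$, the process $\Phi_t(x)$ is a martingale with $\Phi_0=\Phi$. Let $\zeta_t=g_t-\nabla\Phi_t(u_t)$. Given the past and the channel noise of round $t$, it has mean zero and second moment at most $V$.

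Put $\delta_t=w_t-w_{t-1}=t(x_t-u_t)$. Smoothness and convexity at $u_t$ give

$$t\Phi_t(x_t)\le(t-1)\Phi_t(x_{t-1})+\Phi_t(p)+\langle g_t-\zeta_t,w_t-p\rangle+\tfrac{L+\lambda}2\|\delta_t\|^2.$$

The inner products satisfy

$$2\gamma\langle g_t,w_t-p\rangle=\|w_{t-1}-p\|^2-\|w_t-p\|^2-\|\delta_t\|^2,$$

$$-\langle\zeta_t,w_t-p\rangle\le-\langle\zeta_t,w_{t-1}-p\rangle+\gamma\|\zeta_t\|^2+\|\delta_t\|^2/(4\gamma).$$

Since $\gamma\le1/(2(L+\lambda))$, the terms in $\|\delta_t\|^2$ have nonpositive sum. The point $x_{t-1}$ is determined before round $t$, so $\mathbb E\Phi_t(x_{t-1})=\mathbb E\Phi_{t-1}(x_{t-1})$. Summing and using $\gamma V\le\Lambda\tau/4$, we obtain

$$t\big(\mathbb E\Phi_t(x_t)-\Phi(p)\big)+\frac{\mathbb E\|w_t-p\|^2}{2\gamma}\le\frac{\rho^2}{2\gamma}+\frac{t\Lambda\tau}4.\tag{8}$$

**Value.** Take $t=T_0$ in (8).

**Distance.** Strong convexity of $\Phi_{T_0}$ gives

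$$\tfrac\lambda4\|x_{T_0}-p\|^2\le\Phi_{T_0}(x_{T_0})+\Phi_{T_0}(p)-2\min\Phi_{T_0}.$$

By the value bound and Lemma 2, the right side has mean at most $\lambda\rho^2/16+5\Lambda\tau/4$.

**Energy.** Lemma 2 gives $\mathbb E\Phi_t(x_t)\ge\Phi(p)-\Lambda\tau/2$. By (8), $\mathbb E\|w_t-p\|^2\le B^2:=\rho^2+12\Lambda\tau/\lambda$. The same bound holds for the convex combinations $u_t$. We have $u_1=u_0$, and for $t\ge2$,

$$t(u_t-u_{t-1})=2w_{t-1}-w_{t-2}-u_{t-1}.$$

The expected energy is thus at most $\sum_t16B^2/(t^2\beta_t)=16B^2h^2/\tau$. ∎

### D.4 Proof of Lemma 4

**Construction.** Split $x=(x',x'')$ into two halves of dimension $d'/2$. Let $U_1,U_2$ be independent Haar orthogonal matrices, and set $Ux=(U_2x'',U_1x')$. Fix a unit vector $b$ in the first half. Define

$$F_1(x)=\tfrac18\big(\|x''-U_1x'\|-\tfrac2R\big)_+^2+\tfrac18\big(\tfrac1{2\sqrt R}-\langle b,x\rangle\big)_+^2,$$

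$$F_2(x)=\tfrac18\big(\|x'-U_2x''\|-\tfrac2R\big)_+^2.$$

Both functions are convex and $1$-smooth. A query to $F_a$ can be answered from one product with $U_a$ and one with $U_a^\top$. If $F_1(x)+F_2(x)\le1/(128R^2)$, then

$$\|(I-U)x\|\le4/R,\qquad\langle b,x\rangle\ge1/(4\sqrt R).\tag{9}$$

**Exposing the rotations.** Process the products in time order, maintaining orthonormal vectors $e_1,e_2,\dots$ and their images $e'_j=Ue_j$. Each input lies in one half.

- In a *forward* step, orthonormalize the input of $U$ against the earlier $e_i$ to obtain $e_j$. Call $e'_j$ *fresh*.
- In a *backward* step, orthonormalize the input of $U^\top$ against the earlier $e'_i$ to obtain $e'_j$. Call $e_j$ *fresh*.

Inputs with zero residual are skipped. By Haar invariance, a fresh vector is conditionally uniform on the unit sphere of a subspace of dimension at least $d'/4$.

Let $\delta=d'^{-1/3}$. By (3), for any adaptive sequence of at most $2Q+2R$ steps, with probability at least $0.99$,

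$$|\langle e_i,e'_j\rangle|\le\delta\quad\text{if $j$ is forward and $i\le j$, or $i$ is backward and $j\le i$.}\tag{10}$$

**Part (a).** Consider an auxiliary sequence of $2R$ forward steps, with $e_1=b$ and each $e'_j$ used as the next input. Under (10), $\|e'_j-e_{j+1}\|\le2\delta\sqrt j$, so $\|U^jb-e_{j+1}\|\le2\delta j^{3/2}$. Hence

$$|\langle b,U^jb\rangle|\le1/(10R)\qquad(1\le j\le2R).\tag{11}$$

The Gram matrix of $(U^jb)_{|j|\le R}$ then has operator norm at most $2$. The vector

$$x_\star=\frac1{\sqrt{2R}}\sum_{|j|<R}\Big(1-\frac{|j|}R\Big)U^jb$$

satisfies $\|x_\star\|\le1$, $\|(I-U)x_\star\|\le2/R$ and $\langle b,x_\star\rangle\ge1/(2\sqrt R)$. It is a common zero.

**Energy bounds overlap.** Now expose $U$ along the protocol. Append two forward steps for the halves of the output $x$, so that $x\in\operatorname{span}(e_j)$. There are at most $S=2Q+2$ steps.

Exclude the last two steps for now. Let $\Pi_a$ project onto the span of all $e_j,e'_j$ from the steps of party $a$. Let $\Gamma_1=\sum_v\|\Pi_2v\|^2$, summed over the fresh vectors of party 1, and define $\Gamma_2$ symmetrically.

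Let $\mathbb P_0$ be the law under which both received signals are pure noise. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le E$. Under $\mathbb P_0$, condition on the signals, the public randomness and $U_2$. Then $\Pi_2$ is fixed, because the two parties' inputs lie in opposite halves and are orthonormalized separately. The matrix $U_1$ is still Haar distributed.

Iterating (3) gives $\mathbb E_0e^{d'\Gamma_1/16}\le2^{S^2}$, and likewise for $\Gamma_2$. The Donsker–Varadhan inequality yields

$$\mathbb E(\Gamma_1+\Gamma_2)\le32(E+S^2)/d'.$$

Set $H=\lfloor R/10^7\rfloor$. For suitable $c$ and $C$, Markov's inequality gives, with probability at least $0.99$,

$$\Gamma_1+\Gamma_2+4\le H.\tag{12}$$

**Small overlap prevents a solution.** Assume (10)–(12). The matrix $M_{ij}=\langle e_i,e'_j\rangle$ is a contraction. Set the entries listed in (10) to zero, obtaining $M_0$ with $\|M-M_0\|_{\rm op}\le S\delta$. With the backward steps listed first,

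$$M_0=\begin{pmatrix}M_{\sf b}&0\\ *&M_{\sf f}\end{pmatrix},$$

where both diagonal blocks are strictly triangular.

A nonzero entry of $M$ pairs steps of different parties. Within the diagonal blocks, one of its two vectors is fresh. The last two steps add at most $4$ to the squared Frobenius norm. By (12), $\|M_{\sf b}\|^2\le H$ and $\|M_{\sf f}\|^2\le H$.

Let $\omega=\|(I-U)x\|=\|(I-U^\top)x\|$, and identify $x$ with its coordinates in the basis $(e_j)$. Both $(I-M)x$ and $(I-M^\top)x$ have norm at most $\omega$. The dimension assumption gives $S\delta\le1/(120H)$. Apply Lemma 1 to $M_{\sf b}$ on the backward coordinates and to $M_{\sf f}^\top$ on the forward coordinates. This gives

$$\|x\|\le60H(\omega+S\delta\|x\|),\qquad\text{so}\qquad\|x\|\le120H\omega.$$

Put $a_j=\langle x,U^jb\rangle$. By (11), $\sum_{0\le j<H}a_j^2\le2\|x\|^2$ and $\sum_{0\le j<H}(a_j-a_{j+1})^2\le2\omega^2$. Comparing $a_0$ with the smallest of these $|a_j|$ gives

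$$|\langle b,x\rangle|\le\sqrt{2/H}\,\|x\|+\sqrt{2H}\,\omega\le172\sqrt H\,\omega.$$

Together with (9), this would force $H\ge R/2752^2$, a contradiction. Thus (9) has probability at most $0.03$. ∎

### D.5 Proof of Lemma 5

**Construction.** Let $v_1,\dots,v_R$ be a uniformly random orthonormal family. Write $a_l(x)=\langle v_l,x\rangle$, and let $x_{>j}$ be the component of $x$ orthogonal to $v_1,\dots,v_j$. Set $a_0=R^{-1/2}$, $s=R^{-3/2}/20$ and $\delta=1/(4R^2)$. Define

$$W_j(x)=\max\{\langle u,x\rangle:\ \|u\|\le1,\ |\langle u,v_l\rangle|\le\delta\text{ for }l\le j\},$$

$$\phi_j=\max\Big\{5s,\ W_j,\ \max_{0\le l<j}(a_l-a_{l+1})\Big\},\qquad F^{(j)}(x)=\min_p\Big\{s\phi_j(p)+\tfrac12\|p-x\|^2\Big\}.$$

The function $F=F^{(R)}$ is convex and $1$-smooth. Its minimum $5s^2$ is attained at the unit vector $a_0\sum_lv_l$. Since $\phi_R$ is $\sqrt2$-Lipschitz, $F\ge s\phi_R-s^2$.

**Uninformative queries.** For $1\le j<R$, call $x$ *$j$-good* if $|a_j(x)|\le\|x_{>j}\|/4$ and $|a_l(x)|\le\delta\|x_{>j}\|$ for all $l>j$. We claim that $F$ and $F^{(j)}$ have the same value and gradient at such points.

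Given any $p$, let $p'$ be its projection onto $\operatorname{span}(v_1,\dots,v_j,x_{>j})$. The maximum defining $W_j(p')$ is attained at some $u$ in this span. By goodness, $u$ is feasible for $W_R$, so $W_j(p')\le W_R(p)$. Thus $\phi_j(p')\le\phi_R(p)$ and $\|p'-x\|\le\|p-x\|$. This proves $F^{(j)}(x)\le F(x)$.

Conversely, let $p$ attain $F^{(j)}(x)$, so that $\|p-x\|\le\frac32s$. The convex function $\phi_j$ is invariant under orthogonal maps fixing $v_1,\dots,v_j$. Hence $p_{>j}=tx_{>j}$ for some $t\in[0,1]$. For $l\ge j$, goodness gives

$$a_l(p)-a_{l+1}(p)\le\tfrac12\|x_{>j}\|+\tfrac32s\le\max\{5s,\ \|x_{>j}\|-\tfrac32s\}\le\phi_j(p).$$

The last step uses $W_j(p)\ge\|p_{>j}\|$. Since $W_R\le W_j$, we get $\phi_R(p)\le\phi_j(p)$, and so $F(x)\le F^{(j)}(x)$.

The good set is the closure of its interior, because one can enlarge the component orthogonal to all $v_l$. The gradients therefore agree too.

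**An ideal run.** Divide the rounds into epochs, with epoch 1 starting at $t_1=1$. Epoch $j+1$ starts at the first $t$ with $\sum_{t_j<t'\le t}\|X_{t'}\|^2>d'/200$. During epoch $j$, answer queries using $F^{(j)}$. There are at most $R-1$ epochs.

Fix a client, a round and an index $j$, and let $x$ be the query. We bound the probability that the round lies in epoch $j$ and $x$ is not $j$-good.

For $l>j$, the run through epoch $j$ has not used $v_l$. By (3), the condition on $a_l$ fails with probability at most $2e^{-\delta^2d'/4}$.

For the condition on $a_j$, condition on $v_1,\dots,v_{j-1}$, the public randomness, and the run through the receptions of round $t_j$. Then $v_j$ is still uniform in the orthogonal complement. Silence the server from the start of epoch $j+1$; this does not affect the event in question.

Let $\mathbb P_0$ be the law under which this client hears pure noise after round $t_j$. The signals removed have energy at most $d'/200$, so $\mathbb E_0(d\mathbb P/d\mathbb P_0)^2\le e^{d'/200}$. Under $\mathbb P_0$ the query is independent of $v_j$, because the protocol is data-parallel.

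Failure implies $|a_j(x)|>\|x_{>j-1}\|/5$, which has $\mathbb P_0$-probability at most $2e^{-d'/100}$. By Cauchy–Schwarz, its true probability is at most $2e^{-d'/400}$.

A union bound shows that all queries are good with probability at least $0.95$. On this event the ideal run equals the true run.

**The output.** The ideal run never uses $v_R$. With probability at least $0.95$, its output therefore satisfies $|a_R(x)|\le\delta\|x_{>R-1}\|$.

If $a_R(x)\le a_0/2$, some difference $a_l-a_{l+1}$ is at least $a_0/(2R)=10s$. Otherwise the unit vector along $x_{>R-1}$ is feasible for $W_R$, and $W_R(x)\ge a_0/(2\delta)\ge10s$. In both cases

$$F(x)-\min F\ge10s^2-s^2-5s^2=\frac1{100R^3}.\qquad∎$$
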